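# How Many Views Can a Cloud Explain? A Square-root Law for Voxel Radiance Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much arbitrary image data a radiance field can memorize. A grid of resolution $N$ has $N^3$ parameters, enough for $N$ views of $N^2$ pixels each, while a simple opaque surface stores only a few views. We show that occlusion puts the answer strictly between these counts. For horizontal rays, as in an orthographic turntable capture, the worst-case threshold is $N^{1/2+o(1)}$ views, and the distribution-free sample complexity is $N^{5/2+o(1)}$ rays. For cameras placed anywhere around the scene, the threshold lies between $N^{3/4-o(1)}$ and $N^{119/120+o(1)}$ views. The upper bounds need no assumption on the scene or the optimizer. They apply to post-activated grids with raw values of size $N^{o(1)}$, which is enough to make a one-voxel wall opaque. Without a bound on the raw values, a post-activated grid memorizes on the order of $N/\log N$ views from any directions in a $90^\circ$ range. The proofs rest on a one-sided form of the point–line problem behind Heilbronn's triangle problem, and on a stack of gratings that shows a different image to every camera.

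| Raw density values | Rays | Arbitrary views that can be fitted | Views that cannot be fitted |
|---|---|---|---|
| $N^{o(1)}$ | horizontal | $N^{1/2-\varepsilon}$ | $N^{1/2+\varepsilon}$ |
| $N^{o(1)}$ | general cameras | $N^{3/4-\varepsilon}$ | $N^{119/120+\varepsilon}$ |
| unbounded | horizontal or general | $cN/\log N$ | – |

**Table 1. Memorization by an $N^3$ grid with view-invariant colors.** The first two constructions use chosen camera directions. The last column holds for every choice of cameras.

## 1. Introduction

Sun, Sun and Chen [1] showed that a dense voxel grid trained from scratch can match the quality of NeRF [2]. Their method, DVGO, has no network that could act as a prior on geometry. It finds the coarse geometry by fitting view-invariant colors, and relies on agreement between views to select a real surface. They also describe how this fails: the optimizer fills free space with a "cloud" that explains the training images.

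Clouds are no surprise when each camera has a region of space to itself. The basic question concerns the region that all cameras see. *How many views are needed before a cloud can no longer fit them regardless of their content?* Above this threshold, a low training loss carries information about the scene. Below it, a low loss may carry none.

Counting parameters suggests $N$ views. This ignores that a voxel can store a pixel only if it is opaque, and then it blocks other rays. We turn this tension into a problem about points and half-lines, and solve that problem sharply in the plane.

There are two main technical contributions. First, we bound the statistical capacity of semi-transparent fields by the number of opaque points that can be visible at once, and show that in the plane this number is at most $N^{3/2+o(1)}$. Second, we construct a density grid that sends almost every ray of every view to voxels reserved for that view. The consequences are as follows.

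- For horizontal rays, $N^{5/2+o(1)}$ training rays are sufficient, and in the worst case necessary, for the training loss to predict the test loss.
- For any rig of at most $N$ cameras, polynomially fewer rays than parameters suffice.
- Vertical parallax changes the exponent: one density grid can display $N^{3/4-\varepsilon}$ unrelated images.
- The unlimited sharpness of post-activation, the main representational idea of [1], removes the protection given by occlusion.

The exact exponent for general cameras remains open.

## 2. Related work

**Ambiguity in radiance fields.** NeRF++ [3] observed that sufficiently view-dependent colors make any shape fit. Wang and Miller [4] compare true and misaligned surfaces under bounded angular capacity, and Zhou [5] studies compensation between density and appearance. Our clouds need no view dependence. Space carving [6] describes the opaque shapes consistent with given images, and plenoptic sampling [7] gives view counts for interpolating light fields. We know of no earlier bound that accounts for occlusion in the sample complexity of radiance fields. Post-activation appeared in [1] and, concurrently, in ReLU Fields [8].

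**Objects with prescribed views.** Falconer's digital sundial [9] prescribes almost all shadows of a set with infinitely fine detail. Layered displays [10] fit target light fields numerically. We ask how many images a given resolution allows.

**Point–line separation.** Take points in a square of side $N$, each with a line through it that stays at distance $1$ from the other points. Cohen, Pohoata and Zakharov [11] proved that there are at most $N^{3/2+o(1)}$ points, and Pohoata [12] showed that this is sharp. Maldague, Wang and Zakharov [13] obtained a power saving in three dimensions. These are the closest earlier results. They assume that the *whole line* is clear, whereas occlusion clears only the part in front of the point. Work on visible parts of fractals, such as [14], is one-sided but fixes a single direction.

We take phase-space rescaling and the direction-based initial estimate from [11]. The high-low method is due to Roth and to Guth, Solomon and Wang [15], and the use of the planar bound inside thin slabs follows [13]. The new steps are a high-low inequality for half-lines, a random-walk argument that replaces the Lipschitz-function analysis of [11], and the use of neighboring rays of one camera. Our gratings use a convex quadratic form in many digits, in the spirit of Behrend [16] and of the point–line constructions in [12, 17]. Their new feature is a sweep in depth that captures almost all rays.

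## 3. Preliminaries

**Volume rendering.** The scene occupies $[0,N]^3$, measured in voxels. A ray $r$ is an oriented line with direction $\mathbf d$. A field consists of a density $\sigma$, positive on the cube and zero outside, and a color $c\in[0,1]$. We treat one color channel. The rendered color is

$$
\hat C(r)=\int T(s)\,\sigma(r(s))\,c(r(s),\mathbf d)\,ds+T(\infty)\,c_{\rm bg},\qquad T(s)=\exp\Big(-\int_{-\infty}^s\sigma\Big). \tag{1}
$$

Thus the ray stops at rate $\sigma$, and $\hat C$ is the expected color where it stops. We work with this integral and not with a quadrature of it.

We allow $c(\mathbf x,\mathbf d)=\Phi(f(\mathbf x),\mathbf d)$, where $f$ takes values in $[0,1]^F$ and $\Phi$ is a fixed decoder, uniformly Lipschitz in $f$. This covers spherical harmonics of fixed degree. All our constructions use view-invariant colors, $c=f$.

**Sharpness.** Let $\mathcal F(N,\Lambda)$ be the class of fields for which $\log\sigma$ and $f$ are $\Lambda$-Lipschitz on the cube, where $\Lambda\ge1$. A post-activated grid has

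$$
\sigma=\operatorname{softplus}(\operatorname{interp}(\mathbf x,V)),
$$

with trilinear interpolation for both $V$ and the colors. The function $\log\operatorname{softplus}$ is $1$-Lipschitz, so raw values in $[-\Lambda,\Lambda]$ give a field in $\mathcal F(N,O(\Lambda))$. Raw values $\pm3\log N$ already give nearly opaque walls and nearly empty space. The sharp surfaces of [1] use raw values inversely proportional to the width of the transition.

**Cameras.** A *camera* is orthographic, or a pinhole at distance at least $N$ from the cube. A ray is *horizontal* if its height is constant.

Given a ray, let the depth $t$ be the coordinate in which it moves fastest, oriented along the ray. Then the ray is $y=b+\theta t$ with slope $\theta\in[-1,1]^2$. There are six such *charts*. In the constructions, a *view* consists of the rays in a fixed chart with a given $\theta$ and with $b\in[N/4,3N/4]^2$. This window is divided into square pixels.

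**Notation.** We write $A\lesssim B$ for $A\le CB$, where $C$ may depend on fixed parameters such as $\varepsilon$, $F$ and $\Phi$. We write $A\lessapprox B$ for $A\le N^{o(1)}B$. The mean squared error on $M$ training rays is $\mathcal L_M$, and its population value is $\mathcal L$.

## 4. Occlusion limits memorization

**Theorem 1.** *Let $K=N\Lambda$ and $\varepsilon>0$. Consider either horizontal rays, with $\mathcal C=K^{5/2+\varepsilon}$, or rays from at most $K$ fixed cameras, with $\mathcal C=K^{3-1/120}$. Put*

$$
\beta=\log(MK)\,(\mathcal C/M)^{1/5}.
$$

*(a) For $M$ independent samples from any distribution of such rays and colors in $[0,1]$,*

$$
\mathbb E\sup_{\mathcal F(N,\Lambda)}|\mathcal L-\mathcal L_M|\lesssim\beta .
$$

*(b) For any $M$ such rays with independent uniform colors in $\{0,1\}$,*

$$
\mathbb E\inf_{\mathcal F(N,\Lambda)}\mathcal L_M\ge\tfrac14-O(\beta).
$$

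A constant gray image has loss $1/4$. So for $\Lambda=N^{o(1)}$, no field does noticeably better than gray on $N^{1/2+\varepsilon}$ horizontal views of noise with unit pixels. The same holds for $N^{119/120+\varepsilon}$ general views.

**Visible sets.** Let $d\in\{2,3\}$. A triple $\omega=(t,y,\theta)\in[0,N]\times[-N,N]^{d-1}\times[-1,1]^{d-1}$ describes a point and a ray $\ell_\omega(t')=y+\theta(t'-t)$ ending at it. A finite set $X$ of triples is *visible at resolution $N$* if

$$
|y'-\ell_\omega(t')|\ge1\qquad\text{for all distinct }\omega,\omega'\in X\text{ with }t'\le t. \tag{2}
$$

We call the right side of Eq. (2) the *clearance*. Nothing is required behind the endpoint of a ray. Changing the ranges or the clearance by constant factors only changes $N$ by a constant factor. The points are separated, so a cube of side $s\ge1$ contains $O(s^d)$ of them.

**Proposition 2.** *Let $\mathcal R$ be a list of $M$ rays. Let $v(\mathcal R)$ be the largest cardinality of a visible set, in any chart, with points in the cube and rays in $\mathcal R$. For independent uniform signs $\zeta_r$,*

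$$
\mathbb E\sup_{\mathcal F(N,1)}\Big|\frac1M\sum_{r\in\mathcal R}\zeta_r\hat C(r)\Big|\lesssim\log(MN)\Big(\frac{N^2+v(\mathcal R)}M\Big)^{1/5}.
$$

**Theorem 3.** *Let $X$ be visible at resolution $N$.*

*(a) If $d=2$, then $|X|\lesssim N^{3/2+\varepsilon}$ for every $\varepsilon>0$.*

*(b) If $d=3$ and the rays come from $O(N)$ cameras, each orthographic or with center at depth $t\le-N$, then $|X|\lesssim N^{3-1/120}$.*

Both statements are proved in the supplementary material.

**Proof of Theorem 1.** Round $\Lambda$ up to an integer. Rescaling space identifies $\mathcal F(N,\Lambda)$ with $\mathcal F(K,1)$.

For horizontal rays, cut a visible set into $O(K)$ slabs of height $1/2$. Dropping the height coordinate in one slab leaves a planar visible set with clearance $1/2$. Hence $v(\mathcal R)\lesssim K^{5/2+\varepsilon}$.

For general cameras, cut the cube into subcubes of side $K/10$. The depth gap between a pinhole and an endpoint of one of its rays is at least $K/\sqrt3$. So Theorem 3(b) applies in each subcube, and $v(\mathcal R)\lesssim K^{3-1/120}$.

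In both cases the expectation in Proposition 2 is $O(\beta)$. Part (a) follows by symmetrization and contraction for the squared loss [18]. For (b), write the colors as $(1+\zeta_r)/2$. Then

$$
\mathcal L_M\ge\frac14-\frac1M\sum_r\zeta_r\Big(\hat C(r)-\frac12\Big).\qquad\square
$$

## 5. Clouds that explain arbitrary images

### 5.1. Logarithmic raw values

**Theorem 4.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $N$. There are at least $N^{3/4-\varepsilon}$ views with pixel width at most $N^\varepsilon$, of which at least $N^{1/2-\varepsilon}$ are horizontal. There is also one density grid with raw values $\pm3\log N$. For any choice of images, some view-invariant color grid then renders every image to within $1/N$, outside a fixed fraction $N^{-c}$ of its area.*

This matches Theorem 1 for horizontal rays. To see it, give the pixels of the horizontal views independent random bits and sample rays uniformly from these views. There are $N^{5/2-O(\varepsilon)}$ pixels. A learner that sees a vanishing fraction of them has expected test loss at least $1/4-o(1)$, although some grid has loss $o(1)$.

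The cloud is a stack of gratings. We encode slopes and depths by digits, so that the phase of a ray at a grating is an inner product of digit vectors. A quadratic choice of slat positions then makes the grating with matching digits the first to be hit.

**Slopes and depths.** Fix $a\in(0,1)$ and an integer $D$. For a large integer $q$, set

$$
B=\lfloor q^{4+a}\rfloor,\qquad R=3Dq^2,\qquad h=q,\qquad g=q^4,\qquad H=gB^D .
$$

Take $q$ maximal with $10gB^{D+2}\le N$. For $u,x\in\mathbb Z^D$, define the linear maps

$$
\vartheta(u)=\frac{2h}{g}\sum_{l=0}^{D-1}u_lB^{\,l-D+1},\qquad t(x)=g\sum_{l=0}^{D-1}x_lB^{\,D-1-l}.
$$

Expanding the product gives

$$
\frac{\vartheta(u)\,t(x)}h\in2\langle u,x\rangle+B\mathbb Z+O\Big(\frac{|u|_\infty|x|_\infty}B\Big),\qquad \frac{\vartheta(u)H}h\in B\mathbb Z. \tag{3}
$$

The views are indexed by $u\in\{0,\dots,q^2-1\}^D$ and $v\in\{0,\dots,q-1\}^D$. View $(u,v)$ has slope $(\vartheta(u),\vartheta(v))$, which is $O(1/q)$, and pixel width $h$.

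There are $q^{3D}$ views, and the $q^{2D}$ views with $v=0$ are horizontal. Since $N$ is comparable to $q^{(4+a)(D+2)+4}$, small $a$ and large $D$ give the stated counts.

**Gratings.** For each view index $(u',v')$ and each $s_1,s_2\in\{0,\dots,B-1\}$, place a layer at depth

$$
(1+s_2B+s_1)H+t(Rv'+u').
$$

These depths are distinct multiples of $g$ below $N/5$. Since $0\le t(Rv'+u')<H$, layers are ordered first by $s_2$ and then by $s_1$. The opaque part of a layer is the set of $y=(y_1,y_2)$ satisfying

$$
\lfloor y_1/h\rfloor+s_1\equiv|u'|^2,\qquad \lfloor y_2/h\rfloor+s_2\equiv R|v'|^2+2\langle v',u'\rangle\pmod B. \tag{4}
$$

**The first hit.** Consider the ray of view $(u,v)$ with intercept $b$. Put

$$
\beta_1=\big(b_1+\vartheta(u)t(Rv)\big)/h,\qquad\beta_2=b_2/h .
$$

Let $\iota_1,\iota_2\in\{0,\dots,B-1\}$ be the residues of $-\lfloor\beta_1\rfloor-|u|^2$ and $-\lfloor\beta_2\rfloor-R|v|^2$. For a large constant $C=C(D)$, call the ray *good* if:

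- $\beta_1$ and $\beta_2$ are at least $Cq^{-a}$ from the integers;
- $\iota_1,\iota_2<B-Cq^4$;
- $b$ is at least $10$ from the boundary of its pixel.

All but a fraction $O(q^{-a})$ of each view is good.

Apply Eq. (3) to $v$ and $Rv'+u'$. The error is $O(q^{-a})$, so for a good ray the second condition in Eq. (4) becomes

$$
s_2\equiv\iota_2+R|v-v'|^2-2\langle v-v',u'\rangle\pmod B.
$$

The term added to $\iota_2$ vanishes when $v'=v$. Otherwise it is positive, because $R>2|u'|$, and it is $O(q^4)$. There is therefore no wraparound. The condition fails for $s_2<\iota_2$, and for $s_2=\iota_2$ it holds exactly when $v'=v$.

For $v'=v$, apply Eq. (3) to $u$ and $u'$. The first condition in Eq. (4) becomes

$$
s_1=\iota_1+|u-u'|^2 .
$$

So the first opaque part that the ray meets is in the layer with $(s_1,s_2,u',v')=(\iota_1,\iota_2,u,v)$, which belongs to its own view. Every comparison used up to that layer has a margin of at least $q^{1-a}\ge10$ voxels.

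**Grid values.** For a layer at depth $t$, set $V=3\log N$ at the vertices of depths $t$ and $t+1$ that lie over its opaque part. Set $V=-3\log N$ elsewhere. A good ray accumulates optical depth $O(N^{-2})$ before reaching depth $t-1$ of its own layer. It accumulates at least $3\log N$ between $t$ and $t+1$.

Color the vertices at depths $t-1$, $t$ and $t+1$ by projecting image $(u',v')$ along its own direction. A good ray then stops, with probability $1-O(N^{-2})$, at a point that has the color of its pixel. This proves Theorem 4. $\square$

### 5.2. Unbounded raw values

Post-activation can also make opaque specks much smaller than a voxel. Such a speck can stop one ray and let all others pass.

**Theorem 5.** *There is $c>0$ such that the following holds for large $N$. Take any $m\le cN/\log N$ views with unit pixels, and draw one ray independently and uniformly in each pixel. Almost surely, every assignment of colors to these rays is approximated arbitrarily well by post-activated grids with view-invariant colors.*

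**Proof.** Let $\phi_p$ be the trilinear hat function of a vertex $p$. The *score* of a ray at $p$ is the maximum of $\phi_p$ along it. The function $\phi_p$ is log-concave, so within one view the score is a log-concave function of $b$ with a unique maximizer. Its positive level sets therefore have measure zero. Almost surely, no two rays have the same positive score at any vertex.

We process layers at depths $3,6,9,\dots$, each with sites on a translate of $3\mathbb Z^2$. Suppose $S$ rays remain uncaught. One of the nine integer translates gives at least $S/9$ of them a positive score at some site. Use that translate.

Each site catches the ray with the highest positive score among those that entered the layer uncaught. Choose a threshold $s_p\in(0,1)$ strictly below that score and strictly above the scores of the other such rays.

At most $O(m)$ rays meet the support of one $\phi_p$, and each ray meets $O(1)$ supports per layer. So the layer catches $\gtrsim S/m$ rays. All rays are caught within $O(m\log N)$ layers. For small $c$ this happens before depth $N/5$, while the rays are still well inside the cube.

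Set $V_p=\Lambda(1/s_p-1)$ at each site that catches a ray, and $V=-\Lambda$ at all other vertices. Give the $27$ vertices around such a site the target color of its ray. These blocks of vertices are disjoint.

Near $p$ the interpolant equals $\Lambda(\phi_p/s_p-1)$. As $\Lambda\to\infty$, each ray therefore passes all earlier layers and stops at a site that caught it. $\square$

## 6. Conclusion

Occlusion regularizes a radiance field by a polynomial factor, provided the field is not much sharper than its grid. For horizontal rays, it reduces the number of views that a cloud can memorize from about $N$ to about $\sqrt N$. Unbounded post-activation restores the parameter count, up to a logarithm.

These results concern what can be represented. They do not say that gradient descent finds our clouds. The generalization bound treats rays as the independent samples, so it does not claim that $\sqrt N$ whole images determine the geometry. Two questions remain: the exponent for general cameras, which lies between $3/4$ and $119/120$, and the exponent for randomly placed cameras.

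# Supplementary material

Sec. A proves Proposition 2. Sec. B proves the incidence inequality used in both parts of Theorem 3. Sec. C treats the planar case, and Sec. D treats general cameras.

## A. Derivation of the capacity bound

Choose $\eta$ comparable to $((N^2+v(\mathcal R))/M)^{1/5}$, with $1/\eta$ an integer. We may assume $\eta\le1/4$, since otherwise the claim is trivial.

Fix a field in $\mathcal F(N,1)$. Call a unit cell $u$ *exposed* if some ray $r_u\in\mathcal R$ reaches a point $p_u$ of it with transmittance at least $\eta$. Let $a_u=\min(1,\sigma(\text{center of }u))$, and let $W$ be the sum of $a_u$ over exposed cells.

**The exposed mass is small.** We claim that

$$
W\lesssim N^2+v(\mathcal R)\log(1/\eta). \tag{5}
$$

Discard the $O(N^2)$ cells within distance $10$ of the boundary. Losing a constant fraction of the remaining mass, assume that the cells are $10$ apart and that all $r_u$ lie in one chart.

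Say that $u'\ne u$ *obstructs* $u$ if Eq. (2) fails for the ray $r_u$ ending at $p_u$ and the point $p_{u'}$. In that case $r_u$ contains, before $p_u$, a unit segment within distance $2$ of $p_{u'}$. On this segment $\sigma\gtrsim a_{u'}$, because $\log\sigma$ is $1$-Lipschitz. The segments for different $u'$ are disjoint. Hence, for a constant $C\ge1$,

$$
\sum_{u'\text{ obstructs }u}a_{u'}\le C\log(1/\eta).
$$

Select each cell independently with probability $a_u/(2C\log(1/\eta))$. Then delete every selected cell that another selected cell obstructs. A selected cell survives with probability at least $1/2$, and the survivors form a visible set. Taking expectations proves Eq. (5).

**Discretization.** Set $\sigma=0$ on the cells that are not exposed. This affects a ray only after its transmittance falls below $\eta$, so it changes $\hat C$ by at most $\eta$.

Next divide the exposed cells into subcells of side $\eta$. On each subcell replace $\sigma$ and $f$ by their central values, and round $f$ to multiples of $\eta$. The density changes by a factor between $e^{-\eta}$ and $e^\eta$. Couple the two stopping processes by thinning one Poisson process of rate $e^\eta\sigma$. Its first point is kept by both with probability at least $e^{-2\eta}$. So the new rendering $\tilde C$ satisfies $|\tilde C-\hat C|\lesssim\eta$.

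**A mixture of sparse scenes.** The next step is a form of Maurey's sampling argument [19]. Give each subcell $z$ an independent standard exponential variable $E_z$. Stop a ray in the first subcell where $\sigma_z$ times its chord length exceeds $E_z$, and return the color there. The mean of this random rendering is exactly $\tilde C$.

Only subcells with $E_z<2\eta\sigma_z$ can stop a ray. Their number $n$ satisfies $\mathbb En\lesssim\eta^{-3}W$. The effect of such a subcell on $\mathcal R$ is determined by its position, its rounded features, and the rank of $E_z/\sigma_z$ among $M$ chord lengths. So, over all fields, at most $(MN)^{O(n)}$ vectors in $[0,1]^M$ arise from $n$ such subcells.

By Hoeffding's inequality and a union bound, there is a random variable $Z=Z(\zeta)$ with $\mathbb EZ\lesssim1$ such that, for every $n$, each of these vectors $\xi$ satisfies

$$
\Big|\sum_r\zeta_r\xi_r\Big|\le Z\sqrt{M(n+1)\log(MN)} .
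$$

Averaging over the $E_z$ and applying Jensen's inequality gives, for all fields at once,

$$
\Big|\frac1M\sum_r\zeta_r\hat C(r)\Big|\lesssim\eta+Z\sqrt{\frac{(1+\eta^{-3}W)\log(MN)}M}. \tag{6}
$$

Eq. (5) and the choice of $\eta$ finish the proof. $\square$

**Low density.** Eq. (6) holds for every $\eta$ and for arbitrary rays. With $\eta$ a small constant, it shows that fitting $M\ge N$ random pixels well requires total opacity $\sum_ua_u\gtrsim M/\log M$. This supports preferring low density, as the initialization of [1] does.

## B. A high-low inequality for rays

Here depth is normalized to $[0,1]$. Let $P$ be a finite set of points $p=(t_p,y_p)$. Let $L$ be a finite list of rays with bounded slopes, where $\ell\in L$ ends at depth $t_\ell\in[0,1]$.

Assume that $|y_p-\ell(t_p)|\ge\delta$ whenever $t_p\le t_\ell$, unless $p$ is the endpoint of $\ell$. For $\delta\le w\lesssim1$, let

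$$
I(w)=\#\{(p,\ell):\ t_p\le t_\ell+w,\ |y_p-\ell(t_p)|\le w\}.
$$

For each scale $s\in[\delta/2,w]$, choose $\Delta$ with $s\le\Delta\lesssim1$, and group the slopes into grid cubes of side $\Delta$, called *caps*. Let $k,m_P,m_L$, which depend on $s$, satisfy the following.

- Every strip $\{\theta:|e\cdot\theta-a|\le\Delta\}$ with $|e|=1$ meets at most $k$ occupied caps.
- Every cube of side $s$ contains at most $m_P$ points of $P$.
- For each cap and each $t\in[-1/4,5/4]$, every ball of radius $s$ contains $\ell(t)$ for at most $m_L$ rays of that cap. Here rays are extended to full lines.

**Lemma 6.** *With $\mathcal E(s)=\big(s^{1-2d}\,k\,|P|\,|L|\,m_Pm_L\big)^{1/2}$,*

$$
I(w)\lesssim w^{d-1}\log^2(2/\delta)\,\max_s\mathcal E(s).
$$

**Pairs near an endpoint.** There are $O(k/s)$ occupied caps, so a cube of side $s$ contains $O(km_L/s)$ endpoints. The number of pairs with $p$ within $O(s)$ of the endpoint of $\ell$ is therefore

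$$
\lesssim\min\big(|L|m_P,\ |P|km_L/s\big)\le s^{d-1}\mathcal E(s). \tag{7}
$$

**Telescoping.** Let $\varphi\ge0$ be a smooth function of integral one on $\mathbb R^{d-1}$. Take it supported in the open unit ball and positive on the closed ball of radius $1/2$. Write $\varphi_s=s^{1-d}\varphi(\cdot/s)$ and

$$
J(s)=\sum_{t_p\le t_\ell}\varphi_s(y_p-\ell(t_p)).
$$

By Eq. (7), $I(w)\lesssim w^{d-1}(J(2w)+\mathcal E(w))$. By Eq. (7) and the clearance, $J(s)\lesssim\mathcal E(s)$ for $s\in[\delta/2,\delta]$. It remains to prove

$$
|J(2s)-J(s)|\lesssim\log(2/\delta)\,\mathcal E(s).
$$

This difference is a sum of $\psi_s(y_p-\ell(t_p))$, where $\psi=\varphi_2-\varphi$ has mean zero. Divide depth into intervals of length $s$. Pairs with $t_p$ and $t_\ell$ in the same interval contribute $O(\mathcal E(s))$, by Eq. (7).

The remaining pairs split into products $P'\times L'$, one for each dyadic union of these intervals. Here $P'$ lies in the front half of the union and $L'$ ends in the back half. There are $O(\log(2/\delta))$ dyadic levels, and within one level the sets $P'$ are disjoint, as are the sets $L'$. By Cauchy–Schwarz, it suffices to show

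$$
\Big|\sum_{P'\times L'}\psi_s(y_p-\ell(t_p))\Big|^2\lesssim s^{1-2d}\,k\,|P'|\,|L'|\,m_Pm_L. \tag{8}
$$

**Orthogonality.** Let $\chi$ be smooth, equal to $1$ on $[0,1]$, and supported in $(-1/4,5/4)$. Put

$$
G(t,y)=\chi(t)\sum_{\ell\in L'}\psi_s(y-\ell(t)).
$$

The Sobolev inequality on cubes of side $s$ gives

$$
\sum_{p\in P'}|G(p)|^2\lesssim m_Ps^{-d}\sum_{|\alpha|\le2}\|s^{|\alpha|}\partial^\alpha G\|_2^2 .
$$

Each function on the right is a sum of $O(1)$ functions of the same form as $G$, with another cutoff, another mean-zero $\psi$, and bounded weights on the rays. So Eq. (8) follows once we show $\|G\|_2^2\lesssim s^{1-d}km_L|L'|$ for every such function.

For a cap $U$ with center $\theta_U$, let $\mu_U$ be $\chi(t)$ times the weighted sum of the Dirac masses at $y=\ell(t)$, over the rays of $L'$ in $U$. Then $\hat G(\lambda,\xi)=\hat\psi(s\xi)\sum_U\hat\mu_U(\lambda,\xi)$. Set

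$$
z_U=\frac{\lambda+\xi\cdot\theta_U}{1+\Delta|\xi|}.
$$

The caps with $|z_U|\le2^i$ have centers in a strip of width $O(2^i(\Delta+1/|\xi|))$. Hence

$$
\sum_U(1+z_U^2)^{-1}\lesssim k\Big(1+\frac1{s|\xi|}\Big).
$$

Since $\hat\psi$ decays rapidly and $\hat\psi(0)=0$, Cauchy–Schwarz gives

$$
|\hat G|^2\lesssim k\,(1+s^2|\xi|^2)^{-2}\sum_U(1+z_U^2)|\hat\mu_U|^2 .
$$

We have $(\partial_t+\theta_U\cdot\nabla_y)\mu_U=\mu_U'+\Delta\operatorname{div}_y\mu_U''$. Here $\mu_U'$ has $\chi'$ in place of $\chi$, and $\mu_U''$ has the extra bounded weights $(\theta_U-\theta_\ell)/\Delta$. Thus $|z_U\hat\mu_U|\lesssim|\hat\mu'_U|+|\hat\mu''_U|$.

The multiplier $(1+s^2|\xi|^2)^{-2}$ has kernel $O(s^{1-d}e^{-c|y|/s})$. By Plancherel, each of the three measures contributes

$$
\lesssim k\int_{-1/4}^{5/4}\ \sum_{\ell,\ell'\in L'\cap U}s^{1-d}e^{-c|\ell(t)-\ell'(t)|/s}\,dt\lesssim k\,s^{1-d}m_L\,|L'\cap U| .
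$$

Summing over $U$ proves Lemma 6. $\square$

## C. Derivation for planar visible sets

We will zoom into a visible set, at random either in position or in direction. Each step is efficient unless zooming in position removes many directions. A lemma on random walks shows that this loss is negligible.

### C.1. Two lemmas

**Lemma 7 (uniform subsets).** *Given a fixed number of partitions of a set $X$ with $|X|\le N^{O(1)}$, there is $X'\subset X$ with $|X'|\gtrapprox|X|$ such that, in each partition, all nonempty cells of $X'$ have the same cardinality up to a factor $N^{o(1)}$.*

**Proof.** Suppose there are $j$ partitions. By pigeonholing, a fraction $\kappa\ge(\log N)^{-O(j)}$ of $X$ has, in each partition $i$, its original cell size in a fixed range $[A_i,2A_i)$. Keep only this part. Repeatedly delete any cell of any partition $i$ that has fewer than $\kappa A_i/(2j)$ remaining elements. Partition $i$ has at most $|X|/A_i$ relevant cells, so at most $\kappa|X|/2$ elements are deleted. $\square$

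Consider the following walk on $\mathbb Z^2$. At $(x,z)$ it either stops or chooses an integer $j\ge1$, depending on its past. It then moves to $(x+j,z)$ or $(x,z+j)$ with equal probability.

Let $e\ge0$ be a weight with $\sum_xe(x,z)\le1$ for every $z$. The walk *collects* $e(p)$ at each point $p$ from which it steps. Let $\Gamma(n)$ be the supremum of the expected total, over all such weights and all walks of total length at most $n$.

**Lemma 8.** $\Gamma(n)=o(n)$.

**Proof.** Start at the origin and regard $x+z$ as time. Suppose $\gamma=\limsup\Gamma(n)/n>0$. Fix a small $\eta>0$, and an integer $\lambda$ with $\Gamma(\lambda)+1\le(\gamma+\eta)\lambda$. For arbitrarily large $n$, some walk of length at most $n$ collects at least $(\gamma-\eta)n$ in expectation.

*Long steps are rare.* Divide time into windows of length $\lambda$. Given the past at the first step started in a window, the steps started in that window collect at most $\Gamma(\lambda)+1$ in expectation.

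Call a step long if $j\ge\lambda/\eta$, and let $Y$ be the total length of the long steps. A long step skips at least $(1-2\eta)j/\lambda$ whole windows. Therefore

$$
(\gamma-\eta)n\le(\gamma+\eta)\big(n+\lambda-(1-2\eta)\mathbb EY\big),
$$

so $\mathbb EY\lesssim\eta n/\gamma$ for large $n$.

Let $S_i$ be the value of $x-z$ after all steps started before time $i$. This is a martingale. The short steps contribute variance at most $n\lambda/\eta$, so

$$
\mathbb E|S_n|\lesssim\eta n/\gamma+\sqrt{n\lambda/\eta}. \tag{9}
$$

*Two copies collide often.* Let $\pi(p)$ be the probability that a step starts at $p$. Only $n$ rows are involved, and $\sum e^2\le n$ over these rows. Since $\sum\pi e\ge(\gamma-\eta)n$, Cauchy–Schwarz gives $\sum\pi^2\ge(\gamma-\eta)^2n$.

Run an independent copy $S'$. Then $|S_i-S_i'|$ is a submartingale. When both copies start a step at the same point, it equals zero, and it becomes at least $2$ with probability at least $1/2$. Hence

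$$
2\,\mathbb E|S_n|\ge\mathbb E|S_n-S_n'|\ge\sum\pi^2\ge(\gamma-\eta)^2n .
$$

This contradicts Eq. (9) when $\eta$ is small and $n$ is large. $\square$

### C.2. Proof of Theorem 3(a)

Fix integers $1\le\tau<n$. We may assume $N=\rho^n$ for a large integer $\rho$. Divide $t$ and $y$ by $N$, so that the clearance is $\rho^{-n}$.

**Frames.** Let $x,z\ge0$ be integers with $x+z\le n$. A *frame of type $(x,z)$* is the set of elements of $X$ for which:

- $\theta$ lies in a given grid interval $[\theta_0,\theta_0+\rho^{-z})$;
- $(t,\rho^z(y-\theta_0t))$ lies in a given grid square of side $\rho^{-x}$.

Rescaling this square to the unit square turns the frame into a visible set with slopes in $[0,1)$ and clearance $\rho^{-(n-x-z)}$.

In these coordinates, the grid squares of side $\rho^{-j}$ are the frames of type $(x+j,z)$. The elements whose slopes, and whose lines at one bounded depth, are prescribed to within $O(\rho^{-j})$ lie in $O(1)$ frames of type $(x,z+j)$.

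Split each frame into *direction classes*, using grid intervals of $\theta$ of length $\rho^{-z-\tau}$. Apply Lemma 7 to all these partitions, and replace $X$ by the resulting subset.

Let $A(x,z)$ be the largest cardinality of a frame of type $(x,z)$. Let $D(x,z)$ be the largest number of occupied classes in such a frame. Up to factors $N^{o(1)}$, every nonempty frame has $A$ elements and $D$ occupied classes, each with $A/D$ elements.

We have $1\le D\le\rho^\tau$, and $D$ is nonincreasing in $x$. For $x+z\le n-\tau$, define

$$
e(x,z)=\log_\rho\frac{D(x,z)}{D(x+\tau,z)}\ge0,
$$

and set $e=0$ elsewhere. Telescoping in each residue class of $x$ modulo $\tau$ gives $\sum_xe(x,z)\le\tau^2$.

**Many coarse incidences.** Take a rescaled frame of type $(x,z)$ with $x+z\le n-\tau$, and put $w=\rho^{-\tau}$. Write $A,D$ for the values at $(x,z)$, and $A_+,D_+$ for those at $(x+\tau,z)$.

Group the rays into $O(D/w)$ tubes, by direction class and by intercept intervals of length $w$. By Cauchy–Schwarz, there are $\gtrapprox A^2w/D$ pairs $(\omega,\omega'')$ in a common tube with $t''\le t$.

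For such a pair, each of the $\gtrapprox A_+$ elements $\omega'$ in the $w$-square of $\omega''$ satisfies $t'\le t+w$ and $|y'-\ell_\omega(t')|\le4w$. A given pair $(\omega,\omega')$ arises from $\lessapprox A_+/D_+$ choices of $\omega''$, since the square and the class of $\omega''$ are determined. Thus

$$
I(4w)\gtrapprox wA^2D_+/D .
$$

**One step.** Apply Lemma 6 to the points and rays of the frame, with $\Delta=s$ and $k=O(1)$. Each relevant $s$ satisfies $\rho^{-j-1}\lesssim s\lesssim\rho^{-j}$ for an integer $j\in[\tau,n-x-z]$. Then $m_P\lesssim A(x+j,z)$ and $m_L\lesssim A(x,z+j)$. So for some such $j$,

$$
A\,D_+/D\lessapprox\rho^{3(j+1)/2}\sqrt{A(x+j,z)\,A(x,z+j)} .
$$

With $a=\log_\rho A$ and $\rho$ large, this gives

$$
a(x,z)\le\frac{a(x+j,z)+a(x,z+j)}2+\frac{3j}2+e(x,z)+2. \tag{10}
$$

**The walk.** Start at $(0,0)$, use the step length $j$ from Eq. (10), and stop when $x+z>n-\tau$. There are at most $n/\tau$ steps, of total length at most $n$. The final frame has clearance at least $\rho^{-\tau}$, so there $a\le2\tau+1$.

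Take expectations in Eq. (10) along the walk, and use the weight $e/\tau^2$ in the definition of $\Gamma$. This gives

$$
a(0,0)\le\frac{3n}2+\tau^2\Gamma(n)+\frac{2n}\tau+2\tau+1 .
$$

There are $O(1)$ frames of type $(0,0)$, so the original set satisfies

$$
\frac{\log|X|}{\log N}\le\frac32+\frac2\tau+\frac{\tau^2\Gamma(n)+2\tau+1}n+o(1).
$$

Choose $\tau$ large, and then $n$ large using Lemma 8. This proves Theorem 3(a). $\square$

## D. Derivation for general cameras

We may assume $N=\rho^9$ for a large integer $\rho$. Write $|X|=\nu N^3$. We may also assume $\nu\ge\rho^{-1/2}$, since otherwise the claim holds. Put $R_j=\rho^{9-j}$ for $0\le j\le8$.

**Escorts.** For $r\in\{R_1,\dots,R_8\}$, an *$r$-bundle* consists of the elements from one camera whose intercepts at depth $0$ lie in one grid square of side $r$. There are $O(N^3/r^2)$ such bundles.

Throughout the depth range $[-N/4,5N/4]$, the lines of a bundle are within $O(r)$ of each other, and their slopes differ by $O(1/\rho)$. They are also $\gtrsim1$ apart. Indeed, by Eq. (2), two of them are at least $1$ apart at the depth of the nearer endpoint. Their separation is constant for an orthographic camera, and proportional to the depth from the center for a pinhole.

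For each $r$, mark the $\lceil c\nu r^2\rceil$ deepest elements of every $r$-bundle, or all of them if there are fewer. For a small constant $c$, at most half of $X$ is marked. Each unmarked element has, for each $r$, an *escort*: the $\lceil c\nu r^2\rceil$ marked rays of its $r$-bundle, all of which end at least as deep as it does.

**Choosing a cube.** Apply Lemma 7 to the unmarked elements. Use the partitions into grid cubes of side $R_j$, and their refinements by slope squares of side $1/\rho$. Call the resulting set $X'$.

Let $A_j$ and $D_j$ be the largest numbers of elements and of occupied slope squares in a cube of side $R_j$. Then $A_j\gtrapprox\nu R_j^3$ and $D_0\lesssim\rho^2$.

A cube of side $\rho$ contains $O(\rho^2)$ elements with a given slope square. To see this, split the square into $O(1)$ squares of side $1/(10\rho)$. In each, Eq. (2) makes the projections of the points along the central slope $1/2$-separated. It follows that $D_8\gtrapprox\nu\rho$. So for some $j\le7$,

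$$
D_{j+1}/D_j\gtrapprox(\nu/\rho)^{1/8}. \tag{11}
$$

Fix this $j$ and a nonempty cube $Q$ of side $R=R_j$. Put $r=R/\rho$ and $P=X'\cap Q$.

**Few slopes lie in a strip.** Consider the elements of $P$ whose slopes satisfy $|e\cdot\theta-a|\le1/(10\rho)$, where $|e|=1$. Cut $Q$ into cubes of side $\rho$. Cut each of these into $O(\rho)$ slabs on which $e\cdot y-at$ varies by at most $1/10$.

Within a slab, the $e$-component of $y'-\ell_\omega(t')$ is at most $1/5$ in absolute value. Dropping that component leaves a planar visible set at resolution $O(\rho)$. By Theorem 3(a), the strip contains $\lessapprox R^3\rho^{-1/2}$ elements of $P$.

Each occupied slope square contains $\gtrapprox A_j/D_j$ elements. So the number of occupied squares meeting any strip of width $O(1/\rho)$ is

$$
\lessapprox D_jR^3\rho^{-1/2}/A_j. \tag{12}
$$

**The rays.** For each occupied slope square, with center $\theta_0$, group its elements into $O(\rho^2)$ tubes by placing $y-\theta_0t$ in grid squares of side $r$. In each nonempty tube, take the deepest element of $P$ and cut its $r$-escort at that element's depth. Let $L$ list all the resulting rays. Then $|L|\lesssim D_j\nu R^2$.

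Escorts are marked and $P$ is unmarked, so each ray of $L$ clears every point of $P$ up to its end. Rescale $Q$ to the unit cube, and take $\delta=1/R$ and $w=\Delta=C/\rho$ for a large constant $C$.

In Lemma 6, Eq. (12) bounds $k$, and $m_P\lesssim(sR)^3$. At a given depth, a ball of radius $s\le w$ meets $O(1)$ escorts from a given cap. The lines of each escort are separated, so $m_L\lesssim(sR)^2$. For every $s$, therefore,

$$
\mathcal E(s)^2\lesssim kA_jD_j\nu R^7\lessapprox D_j^2\,\nu R^{10}\rho^{-1/2}. \tag{13}
$$

**Many coarse incidences.** There are $\gtrapprox A_jA_{j+1}$ pairs $(p,\omega)$ of elements of $P$ that lie in a common grid cube of original side $r$ and have $t_p\le t_\omega$. For such a pair, every ray escorting the tube of $\omega$ is counted with $p$ in $I(w)$. A given point and tube arise from $\lessapprox A_{j+1}/D_{j+1}$ choices of $\omega$. Hence

$$
I(w)\gtrapprox A_jD_{j+1}\nu r^2,\qquad\text{that is,}\qquad I(w)/w^2\gtrapprox A_jD_{j+1}\nu R^2 .
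$$

Lemma 6 and Eq. (13) now give

$$
\nu\Big(\frac{A_j}{R^3}\Big)^2\Big(\frac{D_{j+1}}{D_j}\Big)^2\lessapprox\rho^{-1/2}.
$$

Using $A_j\gtrapprox\nu R^3$ and Eq. (11), we obtain $\nu^{13/4}\lessapprox\rho^{-1/4}$. Thus $\nu\lessapprox\rho^{-1/13}=N^{-1/117}$, which proves Theorem 3(b). $\square$
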